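# Interpreting Knowledge-based Programs up to Bisimulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The constructive interpretation of Knapp, Mühlberger, and Reus certifies that a knowledge-based program has a unique solution, but it misses some uniquely solvable programs. We ask which semantic property it does capture, and answer this for non-temporal guards in multi-agent S5. All programs bisimilar to a given one, with steps matched forwards and backwards, are uniquely solvable if, and only if, the guards can be replaced by equivalent ones for which the constructive interpretation is decided. One replacement serves all state spaces. Counting shared subformulæ once, its size is doubly exponential, and for two agents we prove that this growth is unavoidable. For explicitly given finite programs the property itself is PSPACE-complete, and it is decidable in polynomial time for guards of bounded size.

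## 1 Introduction

A knowledge-based program [4] lets agents branch on what they know. What they know depends on the reachable states, and these depend on the branches taken. A *solution* is a behaviour that reproduces itself through this loop; there may be none, one, or several. Knapp, Mühlberger, and Reus [14] adapted the must/cannot analysis of Esterel to this setting. Their *constructive interpretation* computes a lower and an upper bound on all solutions. If the bounds meet, it is *decided*, and there is exactly one solution. The converse fails, as two of their examples show.

Consider first the following program [14, Ex. 4(c)]. It starts with $x=0$, and agent $a$ cannot observe $x$.

$$
\begin{array}{rl}
\mathbf{if} & \mathsf K_a\,x\neq 2\ \to\ x\gets 1\\
{[\,]} & \mathsf K_a\,x\neq 1\ \to\ x\gets 2\\
{[\,]} & \mathsf K_a(x\neq 1\wedge x\neq 3)\ \to\ x\gets 3\quad\mathbf{fi}
\end{array}
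$$

A solution reaches exactly one of the values 1 and 2. If it is 2, the last branch is taken precisely when it is not. So there is a unique solution, which reaches $\{0,1\}$.

Now add a bit $g$ that starts with an arbitrary value, is visible to $a$, and is flipped by the last branch. No guard mentions $g$, and each run of the old program is compatible with either value of $g$. Yet the new program has five solutions. The non-zero values of $x$ reached with $g=0$ and with $g=1$ can be $(\{1\},\{1\})$, $(\{2\},\{1,3\})$, $(\{2\},\{2,3\})$, or the mirror images of the last two. Uniqueness was an accident of the chosen state space.

The second example [14, Ex. 8] has a single step between two states that both satisfy $p$. Agent $a$ can tell the states apart and agent $b$ cannot. The guard is $\mathsf K_b\mathsf M_a p$, where $\mathsf M_a$ reads "$a$ deems possible". The analysis is undecided because it does not accept the target state as a witness for $\mathsf M_a p$ before the step is certain. With the equivalent guard $\mathsf K_b(p\vee\mathsf M_a p)$ it succeeds at once. Here the failure was an accident of wording.

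Are these the only two ways in which the analysis can miss a unique solution? We show that they are, for non-temporal guards over equivalence relations.

*Related Work.* Fagin et al. [4] relate uniqueness to dependence on the past and show that the basic questions about solutions are intractable. De Haan et al. [3] assign a meaning to every program by iteration. Knapp et al. [14] prove their interpretation sound and leave open which programs it decides. Knowledge-based programs are known to be sensitive to changes of the initial condition [8]. Such changes alter the agents' information, whereas ours only duplicate states.

For Boolean circuits, Mendler, Shiple, and Berry [15] justify constructivity by stabilisation under arbitrary delays. We seek a comparable justification for knowledge-based programs. Turning a partial fixed point into a total one on a larger space is familiar from logic programming [11] and, in spirit, from the link between rationalisability and correlated equilibria [1].

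Our treatment of guards descends from Huffman's theorem that every Boolean function has a hazard-free circuit [9]. Removing Boolean hazards can be expensive [10], but it costs at most one exponential [13]. The closest modal work is the thorough semantics of Bruns and Godefroid [2] and the optimistic and pessimistic semantic minimisations of Godefroid and Huth [6], for unrestricted transition relations. We need a single formula that is precise for truth and for falsity at once, over equivalence relations on worlds whose existence is uncertain. Our construction combines Pratt's elimination of Hintikka sets [17] with disjunctive normal forms [12]. Applying it twice resembles Nelson's method for prime implicants [16].

*Contributions.* After recalling the constructive interpretation (Sect. 2), we call a program *robust* if all bisimilar programs are uniquely solvable (Sect. 3). We construct for every guard an equivalent one on which must/can evaluation is exact (Sect. 4). With exact guards, every constructive fixed point is realised by an ordinary solution of a bisimilar program. This yields our main result: the robust programs are those that are constructive up to the wording of their guards (Sect. 5). Finally, we prove a doubly exponential lower bound for rewording guards independently of the state space, and determine the complexity of robustness (Sect. 6). All proofs are in the appendices.

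## 2 Epistemic Logic and Constructive Interpretation

We follow [14], with three standing assumptions: there are finitely many agents, all accessibility relations are equivalences, and guards contain no temporal operators. State spaces may be infinite.

### 2.1 Epistemic Logic over Partial Structures

Formulæ are given by
$$\varphi::=p\mid\mathrm{false}\mid\neg\varphi\mid\varphi_1\wedge\varphi_2\mid\mathsf K_a\varphi,$$
with the usual abbreviations and $\mathsf M_a=\neg\mathsf K_a\neg$. The *size* $|\varphi|$ is the number of distinct subformulæ, and $\mathrm{dp}(\varphi)$ is the nesting depth of modalities.

An *epistemic structure* $K=(W,E,L)$ consists of a set of worlds, an equivalence $E_a$ for each agent with classes $[w]_a$, and a labelling by sets of propositions. The formula $\mathsf K_a\varphi$ holds at $w$ if $\varphi$ holds throughout $[w]_a$. We write $\varphi\equiv\psi$ if the two formulæ agree in all epistemic structures.

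A *partial structure* $X=(V,U,E,L)$ is an epistemic structure $(V,E,L)$ with a set $U\subseteq V$ of *certain* worlds. It *confirms* or *refutes* formulæ at $s\in V$ as follows; these are the relations $\models_{\mathrm p}$ and $\models_{\mathrm n}$ of [14].

| formula | confirmed at $s$ if | refuted at $s$ if |
|---|---|---|
| $p$ | $p\in L(s)$ | $p\notin L(s)$ |
| false | never | always |
| $\neg\varphi$ | $\varphi$ is refuted | $\varphi$ is confirmed |
| $\varphi_1\wedge\varphi_2$ | both are confirmed | one is refuted |
| $\mathsf K_a\varphi$ | $\varphi$ is confirmed at all $t\in[s]_a$ | $\varphi$ is refuted at some $t\in[s]_a\cap U$ |

For $U=V$ these notions are ordinary truth and falsity. Passing to negation normal form preserves confirmation, refutation, and depth, and it changes the size by at most a constant factor.

### 2.2 Guarded Systems and Their Interpretation

An *epistemically guarded transition system*, or *system*, is a tuple
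$$\Gamma=(S,E,L,S_0,(\varphi_i\supset B_i)_{i\in I}).$$
Here $(S,E,L)$ is an epistemic structure, $S_0\subseteq S$ is the set of initial states, and action $i$ has the guard $\varphi_i$ and the relation $B_i\subseteq S\times S$. The system is *finite* if $S$ and $I$ are.

For $T\subseteq S\times S$ let $S_\omega(T)$ be the set of states reachable from $S_0$, and let $K(T)$ be the restriction of $(S,E,L)$ to this set. Action $i$ is *enabled* at $s$ in $T$ if $s\in S_\omega(T)$ and $K(T),s\models\varphi_i$. The relation $T$ is a *solution* if
$$T=\bigcup_i\{(s,t)\in B_i\mid i\text{ is enabled at }s\text{ in }T\}.$$
In particular, a solution is determined by its reachable states.

A *must/can structure* is a pair $Y=(T_\mu,T_\nu)$ with $T_\mu\subseteq T_\nu\subseteq S\times S$. It is *decided* if $T_\mu=T_\nu$. It induces the partial structure $X(Y)$ with worlds $V(Y)=S_\omega(T_\nu)$ and certain worlds $U(Y)=S_\omega(T_\mu)$. The *constructive interpretation* $\Gamma^Y$ has the bounds

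$$
\begin{aligned}
(\Gamma^Y)_\mu&=\textstyle\bigcup_i\{(s,t)\in B_i\mid s\in U(Y),\ X(Y)\text{ confirms }\varphi_i\text{ at }s\},\\
(\Gamma^Y)_\nu&=\textstyle\bigcup_i\{(s,t)\in B_i\mid s\in V(Y),\ X(Y)\text{ does not refute }\varphi_i\text{ at }s\}.
\end{aligned}
$$

Let $Y\sqsubseteq Y'$ mean $T_\mu\subseteq T'_\mu$ and $T_\nu\supseteq T'_\nu$. By [14, Sect. 4.2], the map $Y\mapsto\Gamma^Y$ is monotone and has a least fixed point $\mu\Gamma$. It is reached by possibly transfinite iteration from $\bot=(\emptyset,S\times S)$. Induction along this iteration shows that $\Gamma^Y\sqsubseteq Y$ implies $\mu\Gamma\sqsubseteq Y$.

We call $\Gamma$ *constructive* if $\mu\Gamma$ is decided; its common bound is then a solution. Decided structures are $\sqsubseteq$-maximal. Hence $\Gamma$ is constructive if some iterate is decided, and it is not constructive if some fixed point is undecided.

A *rewording* of $\Gamma$ replaces its guards by equivalent ones. This preserves the solutions but may change $\mu\Gamma$.

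## 3 Covers and Robustness

A *cover* $h\colon\Gamma'\to\Gamma$ is a surjection $h\colon S'\to S$ between systems with the same index set and the same guards such that $L'=L\circ h$, $S'_0=h^{-1}(S_0)$, and
$$h(R'(x))=R(h(x))\quad\text{for all }x\in S'\text{ and each }R\text{ among }E_a,\ B_i,\ B_i^{-1}.$$
Here $R(s)$ is the set of $R$-successors of $s$. The elements of $h^{-1}(s)$ are the *copies* of $s$.

The condition on $B_i^{-1}$ ensures that every run ending in $s$ lifts to a run ending in any prescribed copy of $s$. The added data therefore reveal nothing about the run, unlike a clock started at zero.

A cover is *reversible* if, for all $i$ and $(s,t)\in B_i$, the relation $B'_i$ restricts to a bijection between the copies of $s$ and those of $t$. Forgetting the bit $g$ in the introduction is a reversible cover.

Two systems are *bisimilar* if they have a common cover. This is an equivalence relation:

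**Lemma 1.** *Covers compose. Given covers $h_1\colon\Gamma_1\to\Gamma$ and $h_2\colon\Gamma_2\to\Gamma$, the pairs $(x_1,x_2)$ with $h_1(x_1)=h_2(x_2)$ form a system $\Gamma_1\times_\Gamma\Gamma_2$ whose two projections are covers. Both constructions preserve finiteness and reversibility.*

Passing to a cover loses no solutions:

**Lemma 2.** *If $h\colon\Gamma'\to\Gamma$ is a cover and $T$ is a solution of $\Gamma$, then $\Gamma'$ has a solution with reachable states $h^{-1}(S_\omega(T))$.*

It may, however, create new ones. We call $\Gamma$ *robust* if every system bisimilar to $\Gamma$ has exactly one solution. The robust systems thus form the largest bisimulation-closed class of uniquely solvable systems.

## 4 Exact Guards

In a solution of a cover, some copies of a state may be reachable while others are not. We first study what this means for a single guard.

### 4.1 Instances

An *instance* of a partial structure $X=(V,U,E,L)$ is an epistemic structure $K$ together with a label-preserving map $f$ from its worlds to $V$ such that
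$$U\cap[f(w)]_a\ \subseteq\ f([w]_a)\ \subseteq\ [f(w)]_a\qquad\text{for all }w\text{ and }a.$$
We say that $w$ lies *over* $f(w)$. Every substructure of $(V,E,L)$ containing $U$ is an instance, and so is every disjoint union of instances.

A formula is *possible* at $s$ if it holds at some world over $s$ in some instance. It is *necessary* at $s$ if its negation is impossible there.

**Lemma 3.** *A formula confirmed at $s$ is necessary at $s$. A formula refuted at $s$ is impossible at $s$.*

A formula is *exact* if both converses hold at all worlds of all partial structures. For example, $\mathsf M_a p$ is not exact. At a lone uncertain world satisfying $p$, it is necessary but not confirmed.

### 4.2 Constructing Exact Guards

Let $\gamma$ be in negation normal form, built from literals, true, false, $\wedge$, $\vee$, $\mathsf K_a$, and $\mathsf M_a$. A *Hintikka set* is a set $H$ of subformulæ of $\gamma$ that does not contain false and that contains

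- both conjuncts of each conjunction in $H$,
- a disjunct of each disjunction in $H$, and
- $\beta$ whenever $\mathsf K_a\beta\in H$.

Write $H\approx_a H'$ if the two sets contain the same formulæ of the forms $\mathsf K_a\beta$ and $\mathsf M_a\beta$. Let $\delta^0_H$ be the conjunction of the literals in $H$. With $a$ ranging over the agents in $\gamma$, and $H,H'$ over Hintikka sets, define

$$
\delta^{k+1}_H=\delta^0_H\ \wedge\ \bigwedge_a\Big(\mathsf K_a\bigvee_{H'\approx_aH}\delta^k_{H'}\Big)\ \wedge\bigwedge_{\mathsf M_a\beta\in H}\Big(\mathsf M_a\bigvee_{H'\approx_aH,\ \beta\in H'}\delta^k_{H'}\Big),
$$
$$
D(\gamma)=\bigvee_{H\ni\gamma}\delta_H^{\mathrm{dp}(\gamma)}.
$$

For an arbitrary formula, $D$ is applied to its negation normal form.

**Lemma 4.** *We have $D(\gamma)\equiv\gamma$, $\mathrm{dp}(D(\gamma))\le\mathrm{dp}(\gamma)$, and $|D(\gamma)|\le2^{O(|\gamma|)}$. Moreover, for every world $s$ of a partial structure $X$:*

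*(a) If $X$ confirms $\gamma$ at $s$, then it confirms $D(\gamma)$ at $s$.*

*(b) $X$ refutes $D(\gamma)$ at $s$ if, and only if, $\gamma$ is impossible at $s$.*

*(c) If $X$ is finite and $\gamma$ is possible at $s$, then a finite instance witnesses this.*

So $D$ makes refutation complete without losing any confirmation. We can therefore repair first one direction and then the other:
$$\varphi^\sharp=D(\neg D(\neg\varphi)).$$

**Theorem 1.** *The formula $\varphi^\sharp$ is exact and equivalent to $\varphi$. Its depth is at most $\mathrm{dp}(\varphi)$, and its size is at most $2^{2^{O(|\varphi|)}}$.*

We write $\Gamma^\sharp$ for the rewording of $\Gamma$ that replaces each $\varphi_i$ by $\varphi_i^\sharp$.

## 5 Characterising Robust Programs

### 5.1 Shadows of Solutions

Let $T'$ be a solution of a cover $h\colon\Gamma'\to\Gamma$. Its *shadow* is the must/can structure with the bounds

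$$
\begin{aligned}
T_\mu&=\textstyle\bigcup_i\{(s,t)\in B_i\mid i\text{ is enabled in }T'\text{ at every copy of }s\},\\
T_\nu&=\textstyle\bigcup_i\{(s,t)\in B_i\mid i\text{ is enabled in }T'\text{ at some copy of }s\}.
\end{aligned}
$$

The constructive interpretation of $\Gamma$ is sound for all covers of $\Gamma$:

**Proposition 1.** *If $Y$ is the shadow of $T'$, then $\mu\Gamma\sqsubseteq Y$ and*
$$h^{-1}(U(Y))\subseteq S_\omega(T')\subseteq h^{-1}(V(Y)).$$

For exact guards, conversely, everything that a fixed point leaves open actually occurs, and it does so within a single solution. We collect instances witnessing all possible guard values, pad them with states meant to be unreachable, and connect the copies so that precisely the intended ones are reached.

**Proposition 2.** *Let all guards of $\Gamma$ be exact and let $\Gamma^Y=Y$. Then $Y$ is the shadow of a solution of a cover of $\Gamma$. In this solution, $V(Y)$ is the set of states with a reachable copy, and $U(Y)$ is the set of states all of whose copies are reachable. The cover can be chosen reversible. Alternatively, if $\Gamma$ is finite, it can be chosen finite.*

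This gives both bounds a meaning even when they do not meet.

**Theorem 2.** *For every system $\Gamma$, the structure $\mu\Gamma^\sharp$ is the $\sqsubseteq$-least shadow of a solution of a cover of $\Gamma$. Moreover:*

*(a) $s\in V(\mu\Gamma^\sharp)$ if, and only if, some solution of some cover reaches some copy of $s$.*

*(b) $s\in U(\mu\Gamma^\sharp)$ if, and only if, every solution of every cover reaches every copy of $s$.*

In particular, even a system without solutions is bisimilar to one that has a solution.

### 5.2 Robustness and Constructivity

**Theorem 3.** *For a system $\Gamma$ under the assumptions of Sect. 2, the following are equivalent:*

1. *$\Gamma$ is robust.*
2. *Every cover of $\Gamma$ has at most one solution.*
3. *$\Gamma^\sharp$ is constructive.*
4. *Some rewording of $\Gamma$ is constructive.*

*In (2) it suffices to consider reversible covers. If $\Gamma$ is finite, it also suffices to consider finite covers.*

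Consequently, every sufficient condition for unique solvability that is invariant under bisimilarity implies that $\Gamma^\sharp$ is constructive. An analysis that accepts more programs has to distinguish between bisimilar ones.

*Example 1.* The restriction to non-temporal guards is needed. Take an initial state $s$ and states $t_1,t_2$ with unguarded self-loops, where $p_j$ holds only at $t_j$. Using the CTLK guards of [14, Sect. 6], add the actions
$$\mathsf{EX}\,p_1\wedge\mathsf{EX}\,p_2\supset\{(s,t_1)\},\qquad \mathsf{EX}\,p_1\wedge\neg\mathsf{EX}\,p_2\supset\{(s,t_2)\}.$$
In a solution of a cover, $\mathsf{EX}\,p_j$ holds at a copy of $s$ exactly if the $j$th action is enabled there. This forces both to be disabled, so (2) holds.

Now let $B$ consist of all four transitions. Each of them is enabled in some $T\subseteq B$, and none is enabled in $\emptyset$. Constructive interpretation remains monotone for CTLK [14, App. D], and $(\emptyset,B)\sqsubseteq(T,T)$. Hence $(\emptyset,B)$ is an undecided fixed point of every rewording, and (4) fails.

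## 6 The Cost of Robustness

### 6.1 Size of Rewordings

Fix a signature with at least two agents and infinitely many propositions. A map $\rho$ on formulæ with $\rho(\varphi)\equiv\varphi$ is *complete* if applying it to the guards makes every finite robust system constructive. By Theorem 3, $\varphi\mapsto\varphi^\sharp$ is complete. Its doubly exponential growth cannot be avoided.

**Theorem 4.** *There are two-agent formulæ $\varphi_m$, $m\ge1$, with $|\varphi_m|=O(m)$ such that*
$$|\rho(\varphi_m)|\ge 2^{2^m-3}$$
*for every complete $\rho$. The same bound holds for every exact formula equivalent to $\varphi_m$.*

By Lemma 4, $D(\varphi)$ is complete for refutation and $\neg D(\neg\varphi)$ is complete for confirmation. Both have singly exponential size. The second exponential is thus the price of having both properties in one formula.

### 6.2 Deciding Robustness

An algorithm can keep these two formulæ apart and need not build $\varphi^\sharp$.

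**Theorem 5.** *Consider finite systems with explicitly listed states and relations. Let $N$ be the input length and $n$ the largest size of a guard.*

*(a) The structure $\mu\Gamma^\sharp$ can be computed, and robustness decided, in time $2^{O(n)}N^{O(1)}$.*

*(b) Robustness is PSPACE-complete. Hardness holds for two agents and four states.*

*(c) Unique solvability is coNP-hard even for one agent and the single guard $\mathsf K_a\neg p$.*

Part (c) is a variant of the hardness results of [4], included for comparison. For guards of bounded size, checking uniqueness for all bisimilar programs is easier than checking it for one program, unless P = NP.

## 7 Conclusions and Future Work

For non-temporal guards over equivalence relations, constructivity up to rewording is exactly unique solvability up to bisimulation. The undecided fixed points of a program with exact guards describe real solutions of its covers.

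Two questions remain open. The formulæ of Theorem 4 rely on shared subformulæ, so we have not determined the cost of rewording in terms of the length of a guard written out as a tree. Furthermore, Example 1 shows that temporal guards, as used for memory models in [14], need a different characterisation of robustness.

## A Covers

**Proof of Lemma 1.** Composition is immediate from the definition. On the set of pairs, define all relations componentwise and inherit labels and initial states from $\Gamma$. The first projection is surjective because $h_2$ is.

Let $R$ be one of $E_a,B_i,B_i^{-1}$, let $(x_1,x_2)$ be a pair, and let $y_1\in R_1(x_1)$. Then
$$h_1(y_1)\in R(h_2(x_2))=h_2(R_2(x_2)),$$
so $(x_1,x_2)$ has a successor of the form $(y_1,y_2)$. Conversely, successors project to successors. The second projection is symmetric. Finally, products and composites of bijections are bijections, and products of finite sets are finite. ∎

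**Proof of Lemma 2.** Put
$$T'=\bigcup_i\{(x,y)\in B'_i\mid i\text{ is enabled at }h(x)\text{ in }T\}.$$
The map $h$ sends $T'$-paths from $S'_0$ to $T$-paths from $S_0$. Conversely, a $T$-path from $S_0$ to $h(y)$ lifts backwards to a $T'$-path from $S'_0$ to $y$. Hence $S_\omega(T')=h^{-1}(S_\omega(T))$.

It follows that $h$ maps each $a$-class of $K(T')$ onto an $a$-class of $K(T)$. By induction on formulæ, $x$ and $h(x)$ then satisfy the same formulæ in these structures. So $i$ is enabled at $x$ in $T'$ exactly if it is enabled at $h(x)$ in $T$, and $T'$ is a solution. ∎

## B Exact Guards

**Proof of Lemma 3.** Fix an instance. We show by simultaneous induction that a formula confirmed at $f(w)$ is true at $w$, and that one refuted at $f(w)$ is false at $w$. The propositional cases are immediate.

If $\mathsf K_a\psi$ is confirmed at $f(w)$, then $\psi$ is confirmed throughout $f([w]_a)\subseteq[f(w)]_a$, and hence true throughout $[w]_a$. If $\mathsf K_a\psi$ is refuted, then $\psi$ is refuted at a certain $t\in[f(w)]_a$. Some world of $[w]_a$ lies over $t$, and $\psi$ is false there. ∎

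**Proof of Lemma 4.** The depth bound is clear. If $\gamma$ has $n$ subformulæ, there are at most $(n+1)2^n$ formulæ $\delta_H^k$ in $D(\gamma)$. Each contributes $O(n2^n)$ new subformulæ, which gives the size bound.

*Part (a).* Let $H(t)$ be the set of subformulæ of $\gamma$ confirmed at $t$. It is a Hintikka set, where the last condition uses $t\in[t]_a$. Moreover, $H(t')\approx_aH(t)$ for all $t'\in[t]_a$. If $\mathsf M_a\beta\in H(t)$, then $\beta\in H(t')$ for a certain $t'\in[t]_a$. By induction on $k$, these facts show that $\delta^k_{H(t)}$ is confirmed at $t$, for all $t$. Since $\gamma\in H(s)$, part (a) follows.

*Claim. If $D(\gamma)$ is not refuted at $s$, then $\gamma$ holds over $s$ in some instance, which is finite if $X$ is.*

Call $(t,H,k)$ *viable* if $\delta_H^k$ is not refuted at $t$. This means that the literals in $H$ hold at $t$ and, if $k>0$, that for each agent $a$ of $\gamma$:

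- (V1) every certain $t'\in[t]_a$ has a viable $(t',H',k-1)$ with $H'\approx_aH$;
- (V2) for every $\mathsf M_a\beta\in H$ there is a viable $(t',H',k-1)$ with $t'\in[t]_a$, $H'\approx_aH$, and $\beta\in H'$.

We build a tree labelled by viable triples, whose last component we call the *level*. The root carries a viable $(s,H,\mathrm{dp}(\gamma))$ with $\gamma\in H$. Consider a node labelled $(t,H,k)$ with $k>0$, and an agent $a$ of $\gamma$ such that the node is not itself an $a$-child. The node receives one *$a$-child* for each viable $(t',H',k-1)$ with $t'\in[t]_a$ and $H'\approx_aH$. The node and its $a$-children form an *$a$-family*, of which the node is the *head*. Distinct $a$-families are disjoint.

The worlds of $K$ are the nodes together with the elements of $V$. The map $f$ sends a node to its first component and is the identity on $V$. Labels are inherited along $f$. The $a$-classes of $K$ are

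- the $a$-families, and
- for each $a$-class $C$ of $X$, the set of all worlds over $C$ that belong to no $a$-family.

Classes of the first kind satisfy the instance condition by (V1). Those of the second kind satisfy it because they contain $C$. So $K$ is an instance, and it is finite if $X$ is.

We show by induction on $\beta$ that a node labelled $(t,H,k)$ satisfies every $\beta\in H$ with $\mathrm{dp}(\beta)\le k$. Literals hold by viability. Constants, conjunctions, and disjunctions follow from the Hintikka conditions. If $\beta$ starts with a modality of agent $a$, then $k\ge1$, so the node belongs to an $a$-family. The head of this family has level at least $k$. All members have level at least $k-1$ and carry sets $H'\approx_aH$.

*Case $\beta=\mathsf K_a\beta'$:* Every member's set contains $\beta$ and hence $\beta'$. By the induction hypothesis, every member satisfies $\beta'$.

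*Case $\beta=\mathsf M_a\beta'$:* The head's set contains $\beta$. By (V2), the set of one of its $a$-children contains $\beta'$. This child satisfies $\beta'$ by the induction hypothesis.

The root therefore satisfies $\gamma$, which proves the claim.

*Equivalence.* View an epistemic structure as a partial one with $U=V$. If $\gamma$ is true at $s$, then so is $D(\gamma)$ by (a). If $D(\gamma)$ is true at $s$, then $\gamma$ is possible there by the claim. By Lemma 3 it is not refuted, so it is true.

*Parts (b) and (c).* If $D(\gamma)$ is refuted, then $\gamma\equiv D(\gamma)$ is impossible by Lemma 3. The claim gives the converse, and also (c). ∎

**Proof of Theorem 1.** Equivalence, depth, and size follow from two applications of Lemma 4. Put $\chi=\neg D(\neg\varphi)$, so that $\chi\equiv\varphi$ and $\varphi^\sharp=D(\chi)$.

If $\varphi$ is impossible at $s$, then so is $\chi$, and $\varphi^\sharp$ is refuted by Lemma 4(b). If $\varphi$ is necessary at $s$, then $D(\neg\varphi)$ is refuted by Lemma 4(b). Hence $\chi$ is confirmed, and so is $\varphi^\sharp$ by Lemma 4(a). ∎

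## C Shadows and Robustness

**Proof of Proposition 1.** Write $Y=(T_\mu,T_\nu)$ and $W=S_\omega(T')$. The map $h$ sends $T'$ into $T_\nu$, so $W\subseteq h^{-1}(V(Y))$.

All copies of initial states lie in $W$. Let $(s,t)\in T_\mu$ by virtue of action $i$, and let $y$ be a copy of $t$. Then $y$ has a $B'_i$-predecessor that is a copy of $s$. Action $i$ is enabled there, so $y\in W$. Thus $h^{-1}(U(Y))\subseteq W$.

Since $h$ maps classes onto classes, these two inclusions make $K(T')$ an instance of $X(Y)$. Lemma 3 now gives two implications.

- If $s\in U(Y)$ and $\varphi_i$ is confirmed at $s$, then $i$ is enabled at every copy of $s$.
- If $i$ is enabled at some copy of $s$, then $s\in V(Y)$ and $\varphi_i$ is not refuted at $s$.

Hence $\Gamma^Y\sqsubseteq Y$, and therefore $\mu\Gamma\sqsubseteq Y$. ∎

**Proof of Proposition 2.** Write $Y=(T_\mu,T_\nu)$, $U=U(Y)$, and $V=V(Y)$.

*The intended reachable part.* Take the identity instance of $X(Y)$. For each $i\in I$, each $s\in V$, and each of $\varphi_i,\neg\varphi_i$ that is possible at $s$, add a disjoint witnessing instance. Call the resulting instance $(K,f)$ and its set of worlds $W$, and put $W_s=f^{-1}(s)$ for $s\in S$. Then $W_s\neq\emptyset$ exactly if $s\in V$. For finite $\Gamma$, we can take $W$ finite by Lemma 4(c).

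*States.* For an $E_a$-class $C$ of $S$ that meets $V$, let $\Lambda_a(C)$ be the non-empty set of $a$-classes of $K$ that $f$ maps into $C$. If $C$ does not meet $V$, put $\Lambda_a(C)=\{*\}$. A *dummy* over $s$ is a tuple $(s,(\lambda_a)_a)$ with $s\in S\setminus U$ and $\lambda_a\in\Lambda_a([s]_a)$ for all $a$.

Let $S'$ consist of $W$ and all dummies. Extend $f$ to $h\colon S'\to S$ by sending a dummy to its first component, and put $S'_s=h^{-1}(s)$. Every $S'_s$ is non-empty, and $S'_s=W_s$ exactly if $s\in U$. Set $L'=L\circ h$ and $S'_0=h^{-1}(S_0)$. Since $S_0\subseteq U$, we have $S'_0\subseteq W$.

*Accessibility.* The *$a$-view* of $w\in W$ is its $a$-class in $K$, and the $a$-view of a dummy is its component $\lambda_a$. Relate $x$ and $y$ by $E'_a$ if $(h(x),h(y))\in E_a$ and their $a$-views agree. On $W$ this is the relation of $K$.

Let $x\in S'$ and $t\in[h(x)]_a$. If $t\notin U$, some dummy over $t$ has the $a$-view of $x$. If $t\in U$, this view is a class of $K$, and it contains a world over $t$ by the instance condition. So $h$ maps classes onto classes.

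*Actions.* Put $F_{i,s}=\{w\in W_s\mid K,w\models\varphi_i\}$. Exactness and the choice of $K$ give

$$F_{i,s}\ne\emptyset\iff s\in V\text{ and }\varphi_i\text{ is not refuted at }s,\tag{C1}$$
$$F_{i,s}=S'_s\iff s\in U\text{ and }\varphi_i\text{ is confirmed at }s.\tag{C2}$$

As $\Gamma^Y=Y$, it follows for $(s,t)\in B_i$ that

$$F_{i,s}\neq\emptyset\implies t\in V,\qquad F_{i,s}=S'_s\implies t\in U.\tag{C3}$$

Define
$$B'_i=\bigcup_{(s,t)\in B_i}\Big((F_{i,s}\times W_t)\ \cup\ \big((S'_s\setminus F_{i,s})\times S'_t\big)\Big).$$
Let $(s,t)\in B_i$. Every element of $S'_s$ has a successor in $S'_t$, because $F_{i,s}\ne\emptyset$ implies $W_t\ne\emptyset$ by (C3). Every element of $S'_t$ also has a predecessor in $S'_s$. This is clear if $F_{i,s}\neq S'_s$, and otherwise $S'_t=W_t$ by (C3). Hence $h$ is a cover, and it is finite if $\Gamma$ is.

*The solution.* Let
$$T'=\bigcup_i\{(x,y)\in B'_i\mid x\in F_{i,h(x)}\}.$$
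Then $T'\subseteq W\times W$, so $S_\omega(T')\subseteq W$. Conversely, all of $W_t$ is reachable for each $t\in V$, by induction on the length of a $T_\nu$-path from $S_0$ to $t$. This is clear for $t\in S_0$. If $(s,t)$ is the last step of the path, then $\Gamma^Y=Y$ and (C1) give an $i$ with $(s,t)\in B_i$ and $\emptyset\ne F_{i,s}\subseteq W_s$, and we have $F_{i,s}\times W_t\subseteq T'$.

Thus $K(T')=K$, and $i$ is enabled at $x$ exactly if $x\in F_{i,h(x)}$. So $T'$ is a solution with the stated reachable copies. By (C1) and (C2), its shadow is $\Gamma^Y=Y$.

*The reversible variant.* Before defining the actions, replace the epistemic structure on $S'$ by $\kappa$ disjoint copies, for an infinite cardinal $\kappa\ge|S'|$. Properties (C1)–(C3) persist. Each of the sets $S'_s$, $W_s$, $F_{i,s}$, $S'_s\setminus W_s$, and $S'_s\setminus F_{i,s}$ is now empty or of size $\kappa$.

For each $i$ and $(s,t)\in B_i$ choose a bijection $S'_s\to S'_t$. If $t\notin U$ and $F_{i,s}\neq\emptyset$, choose it so that it maps $F_{i,s}$ onto $W_t$. This is possible because, by (C3), both sets and both complements are then non-empty. Let $B'_i$ be the union of these bijections, and define $T'$ as before.

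Again $T'\subseteq W\times W$. Induction along $T_\mu$-paths, using (C2), shows that $S'_t$ is reachable for all $t\in U$. Induction along $T_\nu$-paths, using (C1), then shows that $W_t$ is reachable for all $t\in V$. The rest of the argument is unchanged. ∎

**Proof of Theorem 2.** Rewording the guards turns the covers of $\Gamma$ into those of $\Gamma^\sharp$ and preserves solutions and shadows. Proposition 1, applied to $\Gamma^\sharp$, shows that $\mu\Gamma^\sharp$ is below every shadow. Hence every solution $T'$ of a cover satisfies
$$h^{-1}(U(\mu\Gamma^\sharp))\subseteq S_\omega(T')\subseteq h^{-1}(V(\mu\Gamma^\sharp)).$$
By Theorem 1 and Proposition 2, $\mu\Gamma^\sharp$ is itself a shadow. The solution constructed there gives the remaining directions of (a) and (b). ∎

**Proof of Theorem 3.** The implications (1) ⇒ (2) and (3) ⇒ (4) are immediate.

*(2) ⇒ (3).* Suppose that $Y=\mu\Gamma^\sharp$ is undecided. Then $U(Y)\ne V(Y)$, since otherwise the two bounds of $(\Gamma^\sharp)^Y=Y$ would coincide. By Proposition 2 there are a cover $\Gamma'$ and a solution in which some state has a reachable copy $x$ and an unreachable copy $y$.

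Apply Lemma 2 to this solution and to each of the two projections of $\Gamma'\times_\Gamma\Gamma'$. One of the resulting solutions reaches $(x,y)$ and the other does not. So this cover of $\Gamma$ has two solutions. By Proposition 2 and Lemma 1 it can be taken reversible, or finite if $\Gamma$ is finite.

*(4) ⇒ (2).* We may assume that $\Gamma$ itself is constructive. By Proposition 1, every solution of a cover reaches exactly $h^{-1}(U(\mu\Gamma))$. So there is at most one.

*(2) ⇒ (1).* Let $\Gamma'$ be a common cover of $\Gamma$ and $\Gamma_1$, and let $\Gamma''$ be any cover of $\Gamma_1$. The system $\Gamma'\times_{\Gamma_1}\Gamma''$ covers $\Gamma$ and therefore has at most one solution. It also covers $\Gamma''$, and by Lemma 2 distinct solutions of $\Gamma''$ would lift to distinct solutions. Hence $\Gamma_1$ satisfies (2), and in particular it has at most one solution. By the implication (2) ⇒ (3), $\Gamma_1^\sharp$ is constructive, so a solution exists. ∎

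## D Size and Complexity

**Lemma D.1.** *Let $\rho$ be complete. Let $X=(V,U,E,L)$ be a finite partial structure in which some proposition $z$ holds nowhere, and let $s\in U$. If $\varphi$ is necessary at $s$, then $X$ confirms $\rho(\varphi)$ at $s$. If $\varphi$ is impossible at $s$, then $X$ refutes $\rho(\varphi)$ at $s$.*

*Proof.* Add states $o$ and $e$ that form a new class $\{o,e\}$ for every agent, with $z$ true only at $e$. Let $\Gamma$ have the initial states $U\cup\{o\}$ and the actions
$$\varphi\supset\{(s,e)\},\qquad\eta\supset\{o\}\times(V\setminus U).$$
Here $\eta=\mathsf K_a\neg z$ if $\varphi$ is necessary at $s$, and $\eta=\mathsf M_az$ if it is impossible. The structure $X(\bot)$ is the disjoint union of $X$ and the new class.

Replace $\varphi$ by $\varphi^\sharp$. The first iterate makes $e$ certain in the first case and removes it from the upper bound in the second. In either case $\eta$ is then refuted at $o$, and the second iterate is decided. So $\Gamma$ is robust by Theorem 3.

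Suppose the conclusion fails. By Lemma 3, $\rho(\varphi)$ is then neither confirmed nor refuted at $s$. The same holds for $\rho(\eta)$ at $o$ in $X(\bot)$, because the instances with and without $e$ disagree on $\eta$. The first iterate $Y$ of the system reworded by $\rho$ therefore has an empty lower bound, and its upper bound contains all transitions of both actions. So $X(Y)=X(\bot)$, and $Y$ is an undecided fixed point. This contradicts completeness. ∎

Let $X,X'$ be partial structures. A formula *separates* $(s,s')\in V\times V'$ if it is confirmed at one of the two worlds and refuted at the other.

Let $Z\subseteq V\times V'$ relate only equally labelled worlds. A pair $(s,s')\in Z$ is *$a$-matched* if every certain world of $[s]_a$ has a $Z$-partner in $[s']_a$, and every certain world of $[s']_a$ has a $Z$-partner in $[s]_a$.

**Lemma D.2.** *If $\psi$ separates a pair in $Z$, then some subformula $\mathsf K_a\theta$ of $\psi$ separates a pair in $Z$ that is not $a$-matched.*

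*Proof.* Take a minimal subformula that separates some pair $(s,s')\in Z$. It is not a proposition or false. It is not a negation or a conjunction, since then an immediate subformula would separate the same pair. So it has the form $\mathsf K_a\theta$. By symmetry, assume it is confirmed at $s$ and refuted at $s'$. Then $\theta$ is confirmed throughout $[s]_a$ and refuted at a certain $t'\in[s']_a$. By minimality, $t'$ has no $Z$-partner in $[s]_a$. ∎

**Proof of Theorem 4.** We give a fooling-set argument. It uses agents $1,2$ and propositions $\vec p=(p_1,\dots,p_m)$, $\vec q=(q_1,\dots,q_m)$, and $r$.

*The formula.* At each world, read an $m$-tuple $\vec\chi$ of formulæ as a binary number, most significant bit first. Define the tuple $\max_a\vec\chi=(\xi_1,\dots,\xi_m)$ by
$$\varepsilon_0=\mathrm{true},\qquad \xi_k=\mathsf M_a(\varepsilon_{k-1}\wedge\chi_k),\qquad\varepsilon_k=\varepsilon_{k-1}\wedge(\chi_k\leftrightarrow\xi_k).$$
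By induction, $\xi_1,\dots,\xi_k$ are the leading bits of the largest value of $\vec\chi$ in the current $a$-class, and $\varepsilon_k$ holds where $\vec\chi$ begins with these bits. The construction adds $O(m)$ subformulæ. Put
$$\vec\alpha=\max\nolimits_1\max\nolimits_2\max\nolimits_1\vec p,\qquad \varphi_m=\mathsf M_1\big(\vec q=\vec\alpha\ \wedge\ (\vec q\ne0\vee\mathsf M_2r)\big).$$
Then $|\varphi_m|=O(m)$. The value of $\vec\alpha$ is constant on $1$-classes. It is the largest value of $\vec p$ accessible by successive steps of agents $1$, $2$, $1$.

*The structures.* Let $\Omega=\{1,\dots,2^m-1\}$ and $\emptyset\ne J\subseteq\Omega$. We define two partial structures. All classes not listed are singletons, and all propositions not listed are false.

The structure $X_J$ has

- the $1$-classes $\{t_j\mid j\in J\cup\{0\}\}$ and $\{c\}\cup\{l_j\mid j\in J\}$;
- the $2$-class $\{t_0,c\}$;
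- the labels $\vec q=j$ at $t_j$, $r$ at $c$, and $\vec p=j$ at $l_j$;
- as certain worlds, all $t_j$ and $c$.

The structure $X'_J$ has

- the $1$-classes $\{t'_j\mid j\in J\cup\{0\}\}$ and $\{d_j\mid j\in\Omega\cup\{0\}\}$, and a $1$-class $\{c'_j,l'_j\}$ for each $j\in\Omega\setminus J$;
- the $2$-class $\{t'_0,d_0\}\cup\{c'_j\mid j\in\Omega\setminus J\}$;
- the labels $\vec q=j$ at $t'_j$ and $d_j$, $r$ at $c'_j$, and $\vec p=j$ at $l'_j$;
- as certain worlds, the $t'_j$ with $j\in J$ and all $l'_j$.

Fix $j_0\in J$. The formula $\varphi_m$ is necessary at $t_{j_0}$ in $X_J$. Indeed, at a world $w$ over $t_{j_0}$, the value $v$ of $\vec\alpha$ lies in $J\cup\{0\}$. As $t_v$ is certain, $[w]_1$ contains a world over $t_v$. If $v=0$, that world satisfies $\mathsf M_2r$ because $c$ is certain.

On the other hand, $\varphi_m$ is impossible at $t'_{j_0}$ in $X'_J$. At a world $w$ over $t'_{j_0}$, the value of $\vec\alpha$ is not in $J$, while the values of $\vec q$ on $[w]_1$ are in $J\cup\{0\}$. A witness for $\varphi_m$ would therefore satisfy $\vec q=\vec\alpha=0$ and have a $2$-neighbour over some $c'_j$. As $l'_j$ is certain, this forces $\vec\alpha\ge j>0$, a contradiction.

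Let $\psi$ be $\rho(\varphi_m)$ or an exact equivalent of $\varphi_m$. By Lemma D.1 or by exactness, $\psi$ separates $(t_{j_0},t'_{j_0})$.

*One subformula for each $J$.* Consider $Z=\{(t_j,t'_j)\mid j\in J\cup\{0\}\}$. All its pairs are matched for all agents, except $(t_0,t'_0)$ for agent $2$. By Lemma D.2, some subformula $\mathsf K_2\theta_J$ of $\psi$ separates $(t_0,t'_0)$. Since $d_0\in[t'_0]_2$, it also separates $(t_0,d_0)$. Let the bit $\sigma_J$ record whether it is confirmed or refuted at $t_0$ in $X_J$.

*The map $J\mapsto(\theta_J,\sigma_J)$ is injective.* Suppose that distinct sets $J_1,J_2$ have the same image $(\theta,\sigma)$. By symmetry, assume there is a $j\in J_1\setminus J_2$. Then $\mathsf K_2\theta$ separates $t_0$ in $X_{J_1}$ from $d_0$ in $X'_{J_2}$. Between these two structures consider
$$Z'=\{(t_k,d_k)\mid k\in J_1\cup\{0\}\}\cup\{(c,c'_j),\ (l_j,l'_j)\}.$$
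It relates equally labelled worlds. Apart from pairs of singletons, three pairs of classes occur.

- In the $1$-classes of $t_0$ and $d_0$, the certain worlds are the $t_k$, with partners $d_k$.
- In the $2$-classes of $t_0$ and $d_0$, the certain worlds are $t_0$ and $c$, with partners $d_0$ and $c'_j$.
- In the $1$-classes of $c$ and $c'_j$, the certain worlds are $c$ and $l'_j$, with partners $c'_j$ and $l_j$.

So all pairs in $Z'$ are matched for all agents, which contradicts Lemma D.2.

Counting the sets $J$ gives $2|\psi|\ge2^{2^m-1}-1\ge2^{2^m-2}$. ∎

**Proof of Theorem 5.** *(a)* The iteration for $\mu\Gamma^\sharp$ stabilises after $O(|S|^2)$ steps. By Theorem 1 and Lemma 4(b), $\varphi^\sharp$ is refuted exactly where $D(\varphi)$ is refuted, and it is confirmed exactly where $D(\neg\varphi)$ is refuted. These two formulæ can be built and evaluated bottom-up in time $2^{O(n)}N^{O(1)}$. Theorem 3 then decides robustness.

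*(b)* The iteration stores one must/can structure at a time. Whether $D(\gamma)$ is refuted can be decided without building it, by checking (V1) and (V2) recursively. The recursion has depth at most $n$, and each call enumerates worlds and Hintikka sets in polynomial space.

For hardness, we use that satisfiability in two-agent S5 with a single proposition $p$ is PSPACE-complete [7]. Given such a formula $\varphi$, take states $o,e,v_0,v_1$, with the classes $\{o,e\}$ and $\{v_0,v_1\}$ for both agents. Only $o$ is initial, $z$ holds only at $e$, and $p$ holds only at $v_1$. The actions are
$$\mathsf M_1z\supset\{(o,v_0),(o,v_1)\},\qquad\varphi\supset\{(v_0,e),(v_1,e)\}.$$

If $\varphi$ is unsatisfiable, reword it as false. The second iterate is then $(\emptyset,\emptyset)$, so $\Gamma$ is robust.

If $\varphi$ is satisfiable, map a model of it over $\{p\}$ to $\{v_0,v_1\}$ according to the value of $p$. This is an instance of $X(\bot)$, so $\varphi^\sharp$ is not refuted at some $v_j$. Moreover, $\mathsf M_1z$ is possible but not necessary at $o$. The first iterate of $\Gamma^\sharp$ thus has an empty lower bound and an upper bound reaching all four states. It induces $X(\bot)$ again and is therefore an undecided fixed point. So $\Gamma$ is not robust. Since PSPACE is closed under complement, hardness follows.

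*(c)* A *kernel* of a directed graph is a set that contains a vertex exactly if it contains none of that vertex's successors. The existence of a kernel is NP-complete [5, GT57].

Given a graph, take its vertices as initial states and its arcs as further states, with $p$ true exactly at the arcs. Each class of agent $a$ consists of a vertex and its outgoing arcs. The only action has the guard $\mathsf K_a\neg p$ and leads from each vertex to all its incoming arcs. An arc is reachable in a solution exactly if the action is enabled at its target. Hence solutions correspond bijectively to kernels, via the set of vertices at which the action is enabled.

Now extend a graph $G$ by vertices $y,y'$, with arcs in both directions between them and an arc from every old vertex to $y$. The kernels of the extended graph are $\{y\}$ and the sets $\{y'\}\cup Q$, where $Q$ is a kernel of $G$. Its system is therefore uniquely solvable exactly if $G$ has no kernel. ∎
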